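\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The cost of unknown parameters in dose finding studies with an active control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dette, Kettelhake and Bretz (2015) determined locally optimal designs for estimating the dose of a new drug that matches the effect of an active control. These designs depend on the unknown parameters, and in two-parameter models they switch from one to two dose levels at a threshold. This paper determines how many out of $N$ patients the best sequential design and estimator must lose in comparison with this benchmark. For responses from exponential families we prove that the minimax loss is asymptotically $c\,(\log N)^4$ and that the Bayes loss is asymptotically $c'(\log N)^2$. Both constants are explicit and are determined by the model at the threshold alone. If the estimator has to be almost unbiased, the minimax loss increases to $N^{1/3+o(1)}$. We construct designs that attain these bounds and evaluate the minimax constant in the Michaelis--Menten model for normal, Poisson and binary data.
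\end{abstract}

\section{Introduction}

A dose finding study with an active control aims at the target dose, at which a new drug has the same expected effect as a marketed one. Optimal designs for this problem were derived by Dette et al.\ (2014) for normal responses and by Dette et al.\ (2015) for exponential families. They are locally optimal in the sense of Chernoff (1953), and were proposed as benchmarks for designs that can be used in practice.

Their dependence on the parameters is severe. In the Michaelis--Menten model, Dette et al.\ (2015, Section 4.1) found a threshold dose $x^*$ with the following property. If the target dose is above $x^*$, all patients on the new drug should receive the target dose itself. If it is below, they should be divided between $x^*$ and the largest dose. The experimenter thus knows neither the optimal doses nor their number, and the optimal information matrix is singular on one side of the threshold and nonsingular on the other. It is natural to ask how closely a real study can approach such a benchmark.

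Sequential plug-in designs are efficient to first order in regular nonlinear problems [see Chaudhuri and Mykland (1993)], and so are suitable stochastic approximation schemes for the root of a regression function [see Lai and Robbins (1979), Wu (1985)]. Tang et al.\ (2011) obtained the root-$N$ rate for such a root with two stages, and Li et al.\ (2022) gave upper bounds on higher order terms in stochastic approximation. Expansions for particular two-stage designs are due to Dette et al.\ (2013) and Lane et al.\ (2014), while P\'azman and Pronzato (2006) showed that estimators may behave irregularly under asymptotically singular designs. To our knowledge, no earlier work determines the best possible performance on a parameter set in which the support of the optimal design changes its size.

We solve this problem for two-parameter dose response models. Performance is measured by the deficiency of Hodges and Lehmann (1970), that is, by the number of patients lost relative to the locally optimal design. All sequential designs and all estimators are admitted. We find the minimax deficiency, of order $(\log N)^4$, and the Bayes deficiency, of order $(\log N)^2$, with their exact constants. Both are caused entirely by the threshold. The minimax value is attained by an estimator that is deliberately biased, and every almost unbiased estimator loses a power of $N$.

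Several ideas in the proofs come from other areas. The change of measure in the lower bound is that of Lai and Robbins (1985), in the form given by Garivier et al.\ (2019). The stopping boundary and the mechanism behind $(\log N)^2$ are modeled on the Bayes theory of bandits in Lai (1987). The use of bias to redistribute second order risk goes back to Levit (1980) and Bickel (1981), and our basic identity keeps the remainder in the van Trees inequality [see Gill and Levit (1995)]. Bias removal by Taylor polynomials in independent samples is standard in functional estimation [see Nemirovski (2000)]. That small optimal weights make adaptation harder is known from stratified sampling [see Carpentier et al.\ (2015)].

Section 2 introduces the model and the deficiency. Section 3 contains the main results and the examples, and Section 4 describes the design. All proofs are given in the Appendix.

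\section{Sequential designs for active-controlled dose finding studies}

Each patient receives either a dose $x\in\D=[L,R]$ of the new drug or the active control $C$. The responses follow one-parameter natural exponential families, which may differ between the two arms. Their means are $\eta(x,\vartheta)$, $\vartheta\in\mathbb R^2$, and $\mu$, and lie in the interior of the mean spaces. The parameter $\theta=(\vartheta,\mu)$ varies in an open set $\Omega\subset\mathbb R^3$.

We usually suppress $\theta$, put $\eta(C)=\mu$ and $s=\eta(R)$, and write $\sigma(x)$ for the standard deviation under treatment $x$. A prime denotes differentiation with respect to the dose. We assume that $\eta$ is real analytic in $(x,\vartheta)$, that $\eta'>0$, and that the target dose $d=d(\theta)$, defined by $\eta(d)=\mu$, lies in $(L,R)$. The Fisher information of one patient is $f(x)f(x)^T$ with $f=\nabla_\theta\eta/\sigma$.

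\begin{itemize}
\item[(A1)] The vectors $\nabla_\vartheta\eta(x)$ and $\nabla_\vartheta\eta(\tilde x)$ are linearly independent for distinct doses, and so are $\nabla_\vartheta\eta(x)$ and $\nabla_\vartheta\eta'(x)$. The map $\vartheta\mapsto(\eta(L),\eta(R))$ is injective.
\end{itemize}
For $u\in\D$ there is then a unique linear combination $q_u$ of the components of $f$ on $\D$ with $q_u(u)=-1$ and $q_u'(u)=0$. It describes a tangent to the Elfving set. The next assumption expresses the threshold structure.
\begin{itemize}
\item[(A2)] There is an analytic function $x^*=x^*(\vartheta)\in(L,R)$ with $q_{x^*}(R)=1$ and $q_{x^*}'(R)>0$. For $u=\max\{d,x^*\}$ we have $q_u''(u)>0$ and $|q_u(x)|<1$ for all doses $x\ne u$, except for $x=R$ when $u=x^*$.
\end{itemize}
From now on $u=\max\{d,x^*\}$ and
\[
\delta=x^*-d,
\]
and we call $\{\delta=0\}$ the threshold. Let $h=h(\theta)$ be the vector for which $q=h^Tf$ equals $q_u$ on $\D$ and $q(C)=1$. Write $\partial_h$ for the derivative in the direction $h$. By (A1), $(d,\mu,s)$ are local coordinates on $\Omega$. Our results involve the three quantities
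\begin{equation}\label{const}
a=-2\,\frac{\partial q_v(R)}{\partial v}\Big|_{v=x^*},\qquad
\nu=\sigma(R)\,\Big|\frac{\partial\delta}{\partial s}\Big|,\qquad
\gamma=\partial_h\delta ,
\end{equation}
where $d$ and $\mu$ are held fixed in the definition of $\nu$.
\begin{itemize}
\item[(A3)] $\nu>0$ on the threshold.
\end{itemize}
Assumptions (A1)--(A3) are in force throughout. We write $t_\pm=\max\{\pm t,0\}$ and $\log_+t=\log\max\{t,1\}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are uniform in $N$ and on compact subsets of $\Omega$. The first lemma restates the locally optimal designs of Dette et al.\ (2015) in the form we need.

\begin{Lemma}\label{lemE}
We have $\nabla d=\lambda_Cf(C)-\lambda_1f(u)+\lambda_Rf(R)$ with $\lambda_C,\lambda_1>0$ and $\lambda_R\ge0$. Let $\rho=\lambda_C+\lambda_1+\lambda_R$ and $w=\lambda_R/\rho$. The design with weights $\lambda_C/\rho$, $\lambda_1/\rho$, $w$ at $C$, $u$, $R$ is locally optimal for estimating $d$, with asymptotic variance $\rho^2/N$. The functions $h,\rho,w$ are locally Lipschitz, $w\asymp\delta_+$, and $a>0$ on the threshold. For $x\in\D$,
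\begin{equation}\label{qb}
\min\{(x-u)^2,\delta_-+R-x\}\lesssim1-q^2(x)\lesssim(x-u)^2,
\end{equation}
and $1-q^2(R)=a\delta_-+O(\delta_-^2)$.
\end{Lemma}

A \emph{procedure} treats $N$ patients and reports an estimate $\hat d\in\D$. The treatment $X_t$ of patient $t$ may depend on all earlier treatments and responses $(X_i,Y_i)$ and on external randomization, but not on $\theta$. Its \emph{deficiency} is
\begin{equation}\label{def}
D_N(\theta)=\frac{N^2}{\rho^2}\,\E_\theta(\hat d-d)^2-N .
\end{equation}
If $D_N=o(N)$, the mean squared error equals the locally optimal variance for $N-(1+o(1))D_N$ patients. Define
\[
Z=\frac{N(\hat d-d)}{\rho},\qquad
S=\sum_{t=1}^Nq(X_t)\frac{Y_t-\eta(X_t)}{\sigma(X_t)},
\]
\[
V(\theta)=\E_\theta\sum_{t=1}^N\big(1-q^2(X_t)\big),\qquad
U(\theta)=V(\theta)+\E_\theta(Z-S)^2 .
\]
Thus $S$ is the score in the direction $h$, and $V$ is the loss due to treatments outside the optimal support. By a \emph{prior} we mean a probability density $\pi$ in the coordinates $(\vartheta,\delta)$ with compact support in $\Omega$ and Lipschitz square root.

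\begin{Lemma}\label{lemI}
(a) For a prior $\pi$ put $\Gamma=\rho\,\mathrm{div}(\pi h/\rho)/\pi=\partial_h\log\pi+O(1)$. Every procedure satisfies
\begin{equation}\label{vt}
\int D_N\,\pi=\int V\pi+\int\E_\theta(Z-S-\Gamma)^2\,\pi-\int\Gamma^2\pi .
\end{equation}
(b) If $|\E_\theta\hat d-d|\le N^{-3}$ on a fixed neighbourhood of a compact set, then $D_N=U+O(1)$ on that set.
\end{Lemma}

\section{Minimax and Bayes deficiencies}

In the following theorems the infimum is taken over all procedures, unless stated otherwise, and $N\to\infty$.

\begin{Theorem}\label{thmM}
Let $\Theta\subset\Omega$ be compact. Suppose that $\T=\Theta\cap\{\delta=0\}$ is nonempty and is the closure of its intersection with the interior of $\Theta$, and that $\gamma\neq0$ on $\T$. Then
\[
\inf\,\sup_{\theta\in\Theta}D_N(\theta)
=(1+o(1))\,\frac{(\log N)^4}{144}\,\max_{\T}\Big(\frac{a\nu^2}{\gamma}\Big)^2 .
\]
\end{Theorem}

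\begin{Theorem}\label{thmB}
For every prior $\pi$,
\[
\inf\int D_N\,\pi=\frac{(\log N)^2}{3}\int a\nu^2\big|_{\delta=0}\,\pi(\vartheta,0)\,d\vartheta+o\big((\log N)^2\big).
\]
\end{Theorem}

\begin{Theorem}\label{thmU}
Let $\Theta\subset\Omega$ be compact with an interior point on the threshold. If the infimum is restricted to procedures with $\sup_\Theta|\E_\theta\hat d-d|\le N^{-3}$, then
\[
\inf\,\sup_{\theta\in\Theta}D_N(\theta)=N^{1/3+o(1)} .
\]
\end{Theorem}

The three orders can be explained as follows. Suppose that $\delta$ is small and negative, so that the largest dose is not in the optimal design. The experimenter must still rule out a positive value of similar size, under which omitting this dose loses about $N\delta^2$ patients. This requires about $2\nu^2\log(N|\delta|^3)/\delta^2$ observations at $R$, and each of them costs $a|\delta|$. The resulting loss
\begin{equation}\label{ridge}
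\frac{2a\nu^2\log(N|\delta|^3)}{|\delta|},\qquad -1\ll\delta\ll-N^{-1/3},
\end{equation}
forms a narrow ridge along the threshold. Its height is of order $N^{1/3}$ and its area is $a\nu^2(\log N)^2/3$.

A bias $\rho B(\delta)/N$ changes the deficiency by approximately $2\gamma B'+B^2$. It can remove the ridge if $B$ makes a step of total size $a\nu^2(\log N)^2/(6|\gamma|)$ across it. What remains is the square of half this step, which is the value in Theorem \ref{thmM}.

\begin{Example}{\rm
Consider the Michaelis--Menten model $\eta(x)=\vartheta_1x/(\vartheta_2+x)$ with positive parameters and $0<L<x^*$. Assumption (A1) holds, and the components of $f$ on $\D$ span the same space as $\eta/\sigma$ and $\eta^2/\sigma$. Hence $q_u(x)$ depends only on $y=\eta(x)$ and $z=\eta(u)$. In each case below it decreases from $0$ to $-1$ for $y\in(0,z)$ and increases afterwards, which gives (A2).

The ratio $\kappa=a\nu^2/|\gamma|$ on the threshold is unchanged if $\delta$ is multiplied by a smooth positive function and $a$ is defined as the limit of $(1-q^2(R))/\delta_-$. We may therefore replace $\delta$ by $q_d(R)-1$, for which $a=2$. If the threshold is $s=t(\mu)$, this gives (A3) and
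\[
\kappa=\frac{2\sigma^2(R)}{|\sigma(R)-\sigma(C)\,dt/d\mu|}\,\frac{\partial q_d(R)}{\partial s}.
\]
Let $\mu_0$ be the smallest value of $\mu$ on $\T$.
\begin{itemize}
\item[(a)] For normal responses with known variances $\sigma_1^2$ (new drug) and $\sigma_2^2$ (control) we have $q_u=(y/z)^2-2y/z$. The threshold is $s=(1+\sqrt2)\mu$, and
\[
\kappa=\frac{4\sqrt2\,\sigma_1^2}{\mu\,|\sigma_1-(1+\sqrt2)\sigma_2|}.
\]
If $\sigma_1=\sigma_2=\sigma$, the minimax deficiency is asymptotically $\sigma^2(\log N)^4/(9\mu_0^2)$.
\item[(b)] For Poisson responses $q_u=\sqrt{y/z}\,(y/z-3)/2$. The threshold is $s=4\mu$ and $\kappa=9/(2\sqrt\mu)$. The minimax deficiency is asymptotically $9(\log N)^4/(64\mu_0)$.
\item[(c)] For binary responses with $\mu<1/2$,
\[
q_u=\sqrt{\frac y{1-y}}\;\frac{y-z(3-2z)}{2z\sqrt{z(1-z)}} .
\]
The threshold is $s=4\mu(1-\mu)$, and
\[
\kappa=\frac{(3-4\mu)^2}{2(1-2\mu)\sqrt{\mu(1-\mu)}}.
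\]
\end{itemize}}
\end{Example}

\section{Asymptotically optimal sequential designs}

We now describe an almost unbiased procedure whose deficiency follows the ridge \eqref{ridge}. It first decides how many patients receive the dose $R$. It then steers the interior dose so that these patients are used efficiently, even when $R$ is not an optimal dose.

Fix a compact set $\Theta\subset\Omega$, a compact neighbourhood $\Theta_1\subset\Omega$ of it, a small $\eps>0$ and large integers $A_1,A_2$. Put
\[
\ell=\log N,\qquad J=\lceil\ell^{5/4}\rceil,\qquad m_0=\lceil\ell^{3/2}\rceil,\qquad m_k=\lceil(1+\eps)m_{k-1}\rceil .
\]
For a dose $x<R$, the means $(y,z,s)=(\eta(x),\mu,\eta(R))$ are local analytic coordinates. Let $\theta(y,z,s,x)$ be the inverse map, on the branch through the pilot estimate of Step 0, and let $H(y,z,s,x)$ be the corresponding target dose. With subscripts denoting partial derivatives, define
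\[
p=\frac{|H_y|\sigma(x)}{|H_y|\sigma(x)+H_z\sigma(C)} .
\]

An analytic function $\varphi$ of the means of one or two samples is estimated as follows. Let $c$ be a centre chosen before the samples are observed. For each $i\le J$, divide every sample into $i$ equal subsamples, ignoring a remainder. Let $\Delta_{i1},\dots,\Delta_{ii}$ be the vectors of subsample means minus $c$, and put
\begin{equation}\label{taylor}
\hat\varphi=\varphi(c)+\sum_{i=1}^J\frac1{i!}\,D^i\varphi(c)[\Delta_{i1},\dots,\Delta_{ii}] .
\end{equation}

\emph{Block $k$} consists of $T_k$ patients. Up to rounding, a fraction $p$ of them receives a dose $x_k$ and the others receive $C$, where $p$ is evaluated at $x_k$ and the previous estimate $\hat\theta_{k-1}$. The block yields the two means $\bar y_k,\bar z_k$ and the new estimate
\[
\hat\theta_k=\theta(\bar y_k,\bar z_k,\hat s_k,x_k),
\]
where $\hat s_k$ is the mean of all responses at $R$ so far. It also yields a function $\hat H_k(v)$, namely the estimate \eqref{taylor} of $H(\cdot,\cdot,v,x_k)$ centred at the means predicted by $\hat\theta_{k-1}$. Symbols such as $\hat w_k$ and $\hat\delta_k$ denote values at $\hat\theta_k$, and $\phi=\rho/\sigma(R)$.

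{\bf Step 0.} Treat $m_0$ patients with each of $L$, $R$ and $C$. Let $\hat\theta_0$ be a least squares estimate in $\Theta_1$.

{\bf Step 1.} In round $k=1,2,\dots$ treat $m_k-m_{k-1}$ patients at $R$, with mean response $\bar r_k$, and run a block with $T_k=A_1m_k$ and $x_k=\hat u_{k-1}$. Put
\[
\omega_k=\frac{T_k}{N(1-\hat w_{k-1})},\quad
\alpha_k=\frac{(m_k-m_{k-1})\hat\phi_{k-1}}N,\quad
\ell_k=\log_+\frac N{m_k^{3/2}}+\sqrt\ell .
\]
Stop in the first round $j$ in which
\[
\text{(a)}\ \ \hat\delta_j\sqrt{m_j}\le-(\hat\nu_j+\eps)\sqrt{2\ell_j}
\qquad\text{or}\qquad
\text{(b)}\ \ m_j\ge\max\{N^{2/3},N\hat w_j/A_2\}.
\]
Write $m=m_j$ and $\hat s=\hat s_j$. The total number of patients at $R$ will be
\[
m^*=\max\{\lceil N\hat w_j\rceil,m_{j+1}\}.
\]
The $m^*-m$ of them not yet treated are reserved for Step 3. Put $\alpha^*=(m^*-m)\hat\phi_j/N$.

{\bf Step 2.} Divide the remaining $T^*$ patients into blocks $j+1,\dots,K$. Their sizes are proportional to $1,2,4,\dots,4,2,1$, up to rounding, with as many blocks as is possible subject to $T_k\ge m$. Put $\omega^*=1-\sum_{k\le j}\omega_k$ and $\omega_k=\omega^*T_k/T^*$ for $k>j$. Define
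\[
\xi_k=\partial_v\hat H_k(\hat s),\qquad
\tau=\frac1{\omega^*}\Big(\alpha^*+\sum_{k\le j}(\alpha_k-\omega_k\xi_k)\Big),\qquad
I_k=\sum_{j<i\le k}T_i(\xi_i-\tau).
\]
Let $x_{j+1}$ be the solution near $\hat u_j$ of $H_s(\eta(x,\hat\vartheta_j),\hat\mu_j,\hat s,x)=\tau$. Let $\hat\beta$ be the derivative of the left side with respect to $x$ at this solution. The later doses are
\begin{equation}\label{steer}
x_{k+1}=x_k-\frac1{\hat\beta}\Big(\xi_k-\tau+\frac{I_k}{T_{k+1}}\Big).
\end{equation}

{\bf Step 3.} Treat the reserved patients at $R$. From their responses compute the estimate \eqref{taylor}, centred at $\hat s$, of the function
\[
g(v)=\sum_{k\le K}\omega_k\hat H_k(v)+\sum_{k\le j}\alpha_k(\bar r_k-v).
\]
Report this estimate $\hat g$, projected onto $\D$.

If a prescribed quantity is undefined or infeasible, the study is completed arbitrarily and a fixed dose is reported. In what follows
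\[
\bar t=|t|+\ell^{1/5}N^{-1/3}.
\]

\begin{Theorem}\label{thmD}
For every $\eps_0>0$ the constants $\eps,A_1,A_2$ can be chosen such that, for large $N$, the bias is at most $N^{-3}$ on $\Theta_1$ and
\begin{equation}\label{upper}
D_N(\theta)\le\frac{(2a\nu^2+\eps_0)\log_+(N\delta_-^3)+\ell^{4/5}}{\bar\delta}+\ell^{7/4}
\qquad(\theta\in\Theta).
\end{equation}
\end{Theorem}

The procedure uses $O(\log N)$ stages. Letting $\eps_0\to0$ slowly, it attains the bound of Theorem \ref{thmB} simultaneously for all priors supported in $\Theta$. The bound of Theorem \ref{thmM} is attained by the same design with the corrected estimator \eqref{corr} of the Appendix.

\section{Conclusions}

The locally optimal variance for the target dose can be attained up to a power of $\log N$ patients, uniformly over parameter sets that contain both types of optimal design. The leading loss comes from deciding whether the largest dose belongs to the design. Learning the interior dose and the weights is of smaller order.

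The results are asymptotic, and no claim is made about their accuracy at the sample sizes of Phase II trials. We have not treated the minimax problem when $\gamma$ vanishes, unknown dispersion parameters, or models with more than two parameters, in which several doses can enter the optimal design at once.

\section*{References}
{\small
Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\it Ann. Statist.} 9, 1301--1309.

Carpentier, A., Munos, R. and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. {\it J. Mach. Learn. Res.} 16, 2231--2271.

Chaudhuri, P. and Mykland, P.A. (1993). Nonlinear experiments: optimal design and inference based on likelihood. {\it J. Amer. Statist. Assoc.} 88, 538--546.

Chernoff, H. (1953). Locally optimal designs for estimating parameters. {\it Ann. Math. Statist.} 24, 586--602.

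Dette, H., Bornkamp, B. and Bretz, F. (2013). On the efficiency of two-stage response-adaptive designs. {\it Stat. Med.} 32, 1646--1660.

Dette, H., Kettelhake, K. and Bretz, F. (2015). Designing dose-finding studies with an active control for exponential families. {\it Biometrika} 102, 937--950. Section numbers refer to arXiv:1410.8688.

Dette, H., Kiss, C., Benda, N. and Bretz, F. (2014). Optimal designs for dose finding studies with an active control. {\it J. R. Stat. Soc. B} 76, 265--295.

Elfving, G. (1952). Optimum allocation in linear regression theory. {\it Ann. Math. Statist.} 23, 255--262.

Garivier, A., M\'enard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. {\it Math. Oper. Res.} 44, 377--399.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.

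Hodges, J.L. and Lehmann, E.L. (1970). Deficiency. {\it Ann. Math. Statist.} 41, 783--801.

Lai, T.L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. {\it Ann. Statist.} 15, 1091--1114.

Lai, T.L. and Robbins, H. (1979). Adaptive design and stochastic approximation. {\it Ann. Statist.} 7, 1196--1221.

Lai, T.L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. {\it Adv. Appl. Math.} 6, 4--22.

Lane, A., Yao, P. and Flournoy, N. (2014). Information in a two-stage adaptive optimal design. {\it J. Statist. Plann. Inference} 144, 173--187.

Levit, B.Y. (1980). On asymptotic minimax estimates of the second order. {\it Theory Probab. Appl.} 25, 552--568.

Li, C.J., Mou, W., Wainwright, M.J. and Jordan, M.I. (2022). ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. {\it Proc. Mach. Learn. Res.} 178.

Nemirovski, A. (2000). Topics in non-parametric statistics. {\it Lecture Notes in Math.} 1738, 85--277. Springer.

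P\'azman, A. and Pronzato, L. (2006). On the irregular behavior of LS estimators for asymptotically singular designs. {\it Statist. Probab. Lett.} 76, 1089--1096.

Tang, R., Banerjee, M. and Michailidis, G. (2011). A two-stage hybrid procedure for estimating an inverse regression function. {\it Ann. Statist.} 39, 956--989.

Wu, C.F.J. (1985). Efficient sequential designs with binary data. {\it J. Amer. Statist. Assoc.} 80, 974--984.
}

\section{Appendix: proofs}

{\bf Proof of Lemma \ref{lemE}.}
Let $[x,\tilde x]=\det(\nabla_\vartheta\eta(x),\nabla_\vartheta\eta(\tilde x))$. By (A1) it has constant sign for $x<\tilde x$. Differentiating $\eta(d)=\mu$ and using Cramer's rule, we obtain for every dose $x<R$
\begin{equation}\label{cramer}
\eta'(d)\nabla d=\nabla\mu-\frac{[d,R]}{[x,R]}\nabla\eta(x)+\frac{[d,x]}{[x,R]}\nabla\eta(R).
\end{equation}
The choice $x=u$ gives the representation of $\nabla d$ and $w\asymp\delta_+$. Since $q(R)=1$ whenever $\lambda_R>0$, we have $\partial_hd=\rho$. Together with $|q|\le1$, this is the optimality condition of Elfving (1952).

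The Lipschitz property holds because $u$ is the maximum of two analytic functions. The bounds for $q$ follow from (A2), Taylor's formula and compactness. Finally, the function $\partial q_v/\partial v$ is a linear combination of the components of $f$. It vanishes at $v$ with derivative $-q_v''(v)$, and by (A1) it has no other zero. On the threshold it is therefore negative at $R$ for $v=x^*$, so $a>0$. \hfill$\Box$

{\bf Proof of Lemma \ref{lemI}.}
The allocation rule contributes a factor to the likelihood that does not depend on $\theta$. Hence $S$ is the derivative $\partial_h$ of the log-likelihood, $\E_\theta S=0$ and $\E_\theta S^2=N-V$. Also $D_N=\E_\theta Z^2-N$.

Integration by parts with the Lipschitz vector field $\pi h/\rho$ and $\partial_hd=\rho$ give $\int\E_\theta[Z(S+\Gamma)]\,\pi=N$. Expanding $(Z-S-\Gamma)^2$ proves (a).

In (b), the second derivatives of the bias are $O(N)$, because $\hat d$ is bounded. A difference quotient with step $N^{-2}$ shows that its gradient is $O(N^{-1})$. Thus $\E_\theta[ZS]=N+O(1)$, and the assertion follows by expanding $(Z-S)^2$. \hfill$\Box$

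{\bf Proof of Theorem \ref{thmD}.}
We choose first $\eps$, then $A_1$, then $A_2$. Implied constants may depend on them, except in terms written $O(\eps)$. All bounds are uniform in $\theta\in\Theta_1$, and $c_0$ denotes a small positive constant that may change from line to line.

\emph{(i) Local properties.}
By compactness, $H$ is holomorphic and bounded on complex polydiscs of a fixed radius around the points $(\eta(u),\mu,s,u)$. Since $H(y,y,s,x)=x$, we have $H_s=0$ and $H_y=-H_z$ when $y=z$. With \eqref{cramer} and (A1) this gives
\begin{equation}\label{Hs}
H_s=(y-z)\Psi,\qquad \partial p/\partial s=O(|y-z|),
\end{equation}
where $\Psi$ is analytic and bounded away from zero. By \eqref{cramer},
\[
H_s(\eta(x),\mu,s,x)=\frac{[d,x]}{\eta'(d)[x,R]} .
\]
The derivative of this function of $x$ is a nonzero multiple of $\det(\nabla_\vartheta\eta(x),\nabla_\vartheta\eta'(x))$ and does not vanish. At $x=u$ we have
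\begin{equation}\label{atu}
H_s=w\phi,\qquad |H_y|\sigma(u)+H_z\sigma(C)=(1-w)\rho .
\end{equation}

\emph{(ii) Sampling errors.}
The procedure uses $O(\ell)$ samples, including the cumulated samples at $R$. Each has a size $n\gtrsim m_0$. For such a sample and $i\le J$, let $e^{(i)}$ be the average absolute error of its $i$ subsample means. This is a maximum of $2^i$ signed averages, so Bernstein's inequality bounds the probability of $e^{(i)}>t$ by $2^ie^{-c_0nt^2}$ for $t\le1$.

Let $G$ be the event that $e^{(i)}\le\ell^{2/3}/\sqrt n$ for all samples and all $i$. Let $\Lambda\ge1$ be the smallest number with $e^{(i)}\le\Lambda\sqrt{i/n}$ for all samples and all $i$. Then
\begin{equation}\label{tails}
\PP(G^c)\lesssim e^{-c_0\ell^{4/3}},\qquad \PP(\Lambda>t,\,G)\lesssim\ell e^{-c_0t^2}.
\end{equation}
In particular, every moment of $\Lambda1_G$ is bounded by a power of $\log\ell$. On $G$ we have $\Lambda\le\ell^{2/3}$, and both $\Lambda/\sqrt n$ and $e^{(i)}$ are $O(\ell^{-1/12})$. All pathwise bounds below refer to $G$. They also show, step by step, that the procedure is well defined on $G$.

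Consider \eqref{taylor} for sample sizes of order $n$ and true mean vector $\mathbf m$. Suppose that $\varphi$ is holomorphic with oscillation at most $M$ on a polydisc of fixed radius around $c$, and that $|c-\mathbf m|\lesssim\Lambda/\sqrt n=o(1)$. By Cauchy's estimates the form $D^i\varphi(c)/i!$ has norm at most $Mc_0^{-i}$. Its arguments in \eqref{taylor} are independent given the past. Therefore the conditional mean of $\hat\varphi$ is the Taylor polynomial at $\mathbf m$, and
\begin{equation}\label{unb}
\E[\hat\varphi\mid\text{past}]=\varphi(\mathbf m)+O(M2^{-J}),\qquad
\E[|\hat\varphi-\varphi(\mathbf m)|^4\mid\text{past}]\lesssim M^4 .
\end{equation}
By the inequality between arithmetic and geometric means, the term of order $i\ge2$ is $O(M2^{-i}i\Lambda^2/n)$ on $G$. With $\bar e$ the vector of errors of the full sample means, we get
\begin{equation}\label{lin}
\hat\varphi=\varphi(\mathbf m)+\nabla\varphi(\mathbf m)^T\bar e+O(M\Lambda^2/n).
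\end{equation}

\emph{(iii) Step 1.}
By (A1) and induction,
\begin{equation}\label{ph1}
|\hat\theta_k-\theta|+|x_k-u|\lesssim\Lambda/\sqrt{m_k}\qquad(1\le k\le j).
\end{equation}
We claim that
\begin{equation}\label{mstar}
m^*\asymp m^*-m\asymp m,\qquad |m^*-Nw|\lesssim\Lambda N/\sqrt m .
\end{equation}
The first part holds because $\hat w_j=0$ under (a) and $N\hat w_j\le A_2m$ under (b). In view of \eqref{ph1}, the second part requires only an upper bound for $m_{j+1}$. If $m_{j-1}<N^{2/3}$, then $m_{j+1}\lesssim N/\sqrt m$. Otherwise (b) failed in round $j-1$, so $m_{j+1}\le A_2m_{j-1}<N\hat w_{j-1}$. This proves \eqref{mstar}.

Since $m\le2N/A_2$ and $w$ is bounded away from $1$, a large $A_2$ ensures $T^*\asymp N$, $T^*\ge m$ and $\omega^*\ge1/2$. Put
\[
\Delta=\frac{|m^*-Nw|+\Lambda\sqrt m+m_0}{N}=o(1).
\]
Summing the errors \eqref{ph1} over the geometric sequence $m_k$, we find
\begin{equation}\label{weights}
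\alpha^*+\sum_{k\le j}\alpha_k=w\phi+O(\Delta),\qquad
\frac{N\omega_k}{T_k}=\frac1{1-w}+
\begin{cases}O(\Lambda/\sqrt{T_k}),&k\le j,\\ O(\Delta),&k>j.\end{cases}
\end{equation}

\emph{(iv) Step 2.}
Let $F(x)=H_s(\eta(x),\mu,\hat s,x)$. By \eqref{Hs} and \eqref{atu},
\[
F(u)=w\phi+O(w\Lambda/\sqrt m)=w\phi+O(\Delta).
\]
For $k\le j$, \eqref{lin} gives $\xi_k=F(u)+O(\Lambda/\sqrt{m_k})$. Hence $\tau=F(u)+O(\Delta)$, and the equation $F(x^\circ)=\tau$ has a solution $x^\circ=u+O(\Delta)$. Directly from its definition, $|\tau|\lesssim m/N$. So $|\eta(x^\circ)-\mu|\lesssim m/N$ by \eqref{Hs}.

Put $e_k=x_k-x^\circ$. We show that
\begin{equation}\label{ph2}
|e_k|\lesssim\Lambda/\sqrt{T_k},\qquad |I_k|\lesssim\Lambda\sqrt{T_k}\qquad(j<k\le K).
\end{equation}
This holds for $k=j+1$ by \eqref{ph1}, because $T_{j+1}\asymp m$. As long as the first bound holds, the centre of block $k$ has error $O(\Lambda/\sqrt{T_k})$, since it differs from $(\bar y_{k-1},\bar z_{k-1})$ by $O(|x_k-x_{k-1}|)$. Then \eqref{lin} gives
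\[
\xi_k-\tau=\hat\beta(1-t_k)e_k+\zeta_k,\qquad t_k=o(1),\quad|\zeta_k|\lesssim\Lambda/\sqrt{T_k}.
\]
For large $N$ the last constant does not depend on those in \eqref{ph2}, which enter only the remainder of \eqref{lin}. From \eqref{steer},
\begin{align*}
e_{k+1}&=t_ke_k-(\zeta_k+I_k/T_{k+1})/\hat\beta,\\
I_{k+1}&=t_{k+1}I_k+T_{k+1}\big\{(1-t_{k+1})(\hat\beta t_ke_k-\zeta_k)+\zeta_{k+1}\big\}.
\end{align*}
Neighbouring block sizes differ by a factor of at most $3$. Choosing the constant for $I_k$ large and the constant for $e_k$ still larger, we obtain \eqref{ph2} by induction.

We next bound $\partial_vg$ on a complex disc of fixed radius around $\hat s$. Let $\Psi^\circ(v)$ be the ratio of the values of $\Psi(\eta(x^\circ),\mu,\cdot,x^\circ)$ at $v$ and at $\hat s$. For $k>j$, \eqref{Hs}, \eqref{lin} and \eqref{ph2} give
\[
\partial_v\hat H_k(v)=\xi_k\big\{\Psi^\circ(v)+O(\Lambda/\sqrt{T_k})\big\}+O(\Lambda^2/T_k)
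=\xi_k\Psi^\circ(v)+O(|\tau|+\Lambda^2/T_k).
\]
Moreover $\sum_{k>j}\omega_k\xi_k=\omega^*(\tau+I_K/T^*)$, $T_K\asymp m$ and $K\lesssim\ell\le m$. The terms of Step 1 contribute $O(m/N)$ to $\partial_vg$. Consequently
\begin{equation}\label{gb}
|\partial_vg(v)|\lesssim\frac{\Lambda^2m}N,\qquad
\partial_vg(\hat s)=\alpha^*+\frac{\omega^*I_K}{T^*}=\alpha^*+O\Big(\frac{\Lambda\sqrt m}N\Big).
\end{equation}
Since $|\hat s-s|\lesssim\Lambda/\sqrt m$, Cauchy's estimate for $\partial_v^2g$ yields
\begin{equation}\label{gs}
N\partial_vg(s)=(m^*-m)\phi+O(\Lambda^3\sqrt m).
\end{equation}

\emph{(v) The estimation error.}
Because $\sum_k\omega_k=1$, we have on $G$
\begin{equation}\label{decomp}
\hat d-d=\sum_{k\le K}\omega_k\big(\hat H_k(s)-d\big)+\sum_{k\le j}\alpha_k(\bar r_k-s)+\big(\hat g-g(s)\big).
\end{equation}
The right side is $o(1)$, so the projection is not active. Note that $H(\eta(x_k),\mu,s,x_k)=d$, and that each weight is chosen before its sample is observed.

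Multiply each term in \eqref{decomp} by the indicator that all earlier samples satisfy the inequalities defining $G$. By \eqref{unb}, the resulting terms have conditional means $O(2^{-J})$ and bounded fourth moments. By \eqref{tails}, the bias is therefore smaller than any power of $N^{-1}$, and Lemma \ref{lemI}(b) applies on $\Theta$.

Now multiply each term by $N/\rho$ and subtract the part of $S$ that belongs to its sample. Call the results residuals. They are martingale differences up to negligible errors. Hence $\E(Z-S)^2$ is the expected sum of their squares on $G$, plus $O(m_0)$ for the pilot.

In block $k$, the fraction $p$ differs from its true value by $O(\Lambda/\sqrt{T_k})$. For $k>j$ this uses \eqref{Hs}: the error of $\hat s$ is multiplied by $O(m/N+\Lambda/\sqrt{T_k})$. By \eqref{atu}, \eqref{weights} and \eqref{lin}, the coefficient of each standardized response in the linear part of $N\omega_k\hat H_k(s)/\rho$ differs from the corresponding value of $q$ by
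\[
O\big(\Lambda/\sqrt{T_k}+\Delta1_{\{k>j\}}\big).
\]
The same bound holds for $|x_k-u|$. The residual of block $k$ is thus $O(\Lambda^2+\Lambda\Delta\sqrt{T_k})$, and by \eqref{qb} the block contributes $O(\Lambda^2+\Delta^2T_k)$ to the sum defining $V$.

Since $q(R)=1+O(\delta_-)$, the residual at $R$ in round $k$ is $O(\Lambda^2+\Lambda\delta_-\sqrt{m_k})$. By \eqref{lin}, \eqref{gb} and \eqref{gs}, the residual of Step 3 is $O(\Lambda^4+\Lambda\delta_-\sqrt m)$. Altogether,
\begin{equation}\label{main}
D_N\le(1-q^2(R))\,\E[m^*;G]
+O\Big(m_0+\E\Big[\Lambda^8\Big(\ell+\delta_-^2m+\frac{(m^*-Nw)^2}N\Big);G\Big]\Big).
\end{equation}

\emph{(vi) The stopping rule.}
Put $\delta_0=|\delta|+N^{-1/3}$, so that $1/\delta_0\le\ell^{1/5}/\bar\delta$. Call a quantity \emph{small} if it is bounded by a constant times a power of $\Lambda$ times $\sqrt\ell/\delta_0+m_0$. By \eqref{tails}, its expectation on $G$ is $o(\ell^{4/5}/\bar\delta+\ell^{7/4})$. We shall use the implication
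\begin{equation}\label{small}
m^{3/2}\lesssim\Lambda N\ \text{ and }\ |\delta|\sqrt m\lesssim\Lambda\sqrt\ell
\quad\Longrightarrow\quad m^2/N\lesssim\Lambda^2\sqrt\ell/\delta_0 .
\end{equation}

Let $\delta\le0$. Then $w=0$, and \eqref{mstar} gives $m^{3/2}\lesssim\Lambda N$. If $j=1$, all terms in \eqref{main} are small. If $j>1$, then (a) failed in round $j-1$, so
\begin{equation}\label{fail}
|\delta|\sqrt{m_{j-1}}\le(\nu+2\eps)\sqrt{2\ell_{j-1}}+O(\Lambda).
\end{equation}
Hence $\delta^2m$ and $m^2/N$ are small, and it remains to bound $a|\delta|m^*$.

This term is small if $|\delta|\le N^{-1/3}$. It is also small if $m^*>m_{j+1}$, because then $\hat\delta_j>0$ and $m\ge N^{2/3}$, which force $|\delta|\lesssim\Lambda N^{-1/3}$. In the remaining case, either $m_{j-1}\le\delta^{-2}$ or $\ell_{j-1}\le\log(N|\delta|^3)+\sqrt\ell$. So \eqref{fail} gives
\[
\delta^2m^*=\delta^2m_{j+1}\le(2\nu^2+O(\eps))\log(N|\delta|^3)+O(\sqrt\ell+\Lambda^2).
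\]
Replacing $|\delta|$ by $\bar\delta$ in the denominator of $\log_+(N|\delta|^3)/|\delta|$ changes it by $O(\ell^{1/5}/\bar\delta)$. This proves \eqref{upper} for $\delta\le0$ if $\eps$ is small enough.

Let $\delta>0$. Then $q(R)=1$, and only $(m^*-Nw)^2/N$ has to be considered. If (b) holds in round $j$, then $N/\sqrt m\le m$, and \eqref{mstar} gives $N\delta_0\lesssim\Lambda m$. So $(m^*-Nw)^2/N\lesssim\Lambda^2N/m$ is small.

If (a) holds in round $j$, then $\delta\sqrt m\lesssim\Lambda$. By \eqref{mstar} and \eqref{small}, $m^2/N$ is small. The remaining term $Nw^2\lesssim N\delta^2$ is small for $\delta\le N^{-1/3}$. For larger $\delta$ we bound the probability of (a).

On $G$, condition (a) can hold only if $\delta=O(\ell^{-1/12})$. In that case $x_k-d=o(1)$, and the mean value theorem gives
\[
|\hat\delta_k-\delta|\le(\nu+o(1))\frac{|\hat s_k-s|}{\sigma(R)}
+O\big(|\bar y_k-\eta(x_k)|+|\bar z_k-\mu|\big),
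\]
with a constant that does not depend on $A_1$. Condition (a) in round $k$ makes the left side at least $(\nu+\eps/2)t/\sqrt{m_k}$, where $t^2=2\ell_k+c_0\delta^2m_k=o(m_k)$. The means $\bar y_k$ and $\bar z_k$ are based on a number of patients proportional to $A_1m_k$. For large $A_1$, Chernoff's bound for the three means shows that this event has probability at most $6e^{-t^2/2}$. Therefore
\[
\PP(\text{(a) holds in round }j,\ G)\lesssim\frac{e^{-\sqrt\ell}}N\sum_km_k^{3/2}e^{-c_0\delta^2m_k}\lesssim\frac{e^{-\sqrt\ell}}{N\delta^3}.
\]
As $\Lambda\le\ell^{2/3}$ on $G$, the contribution of $N\delta^2$ to \eqref{main} is $o(1/\bar\delta)$. \hfill$\Box$

\medskip
The lower bounds rest on the following lemma. By (A3), $(d,\mu,\delta)$ are local coordinates near the threshold. Fix a small $\eps>0$. For $\theta=(d,\mu,\delta)$ with
\begin{equation}\label{range}
N^{-1/3+\eps}\le-\delta\le N^{-\eps}
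\end{equation}
put $\theta'=(d,\mu,\eps|\delta|)$ and $\theta''=(d+\ell^{1/4}N^{-1/2},\mu,\delta)$.

\begin{Lemma}\label{lemL}
If a procedure satisfies $\max\{U(\theta),U(\theta'),U(\theta'')\}\le N^{\eps^2}/|\delta|$, then, for large $N$ and uniformly on compact sets,
\[
V(\theta)\ge(1-O(\eps))\,\frac{2a\nu^2\log(N|\delta|^3)}{|\delta|}.
\]
\end{Lemma}

{\bf Proof.}
Let $n$ be the number of patients on the new drug. We first show that $\PP_\theta(n<N/\ell)\to0$. The mean squared error is $O(1/N)$ at $\theta$ and at $\theta''$. So the event
\[
|\hat d-d|<\tfrac12\ell^{1/4}N^{-1/2}
\]
has probability $1-o(1)$ under $\theta$ and $o(1)$ under $\theta''$. Consider the study that is terminated just before the number of patients on the new drug would reach $N/\ell$. Its laws under $\theta$ and $\theta''$ have Kullback--Leibler divergence $O(\ell^{-1/2})$, and it determines $\hat d$ on $\{n<N/\ell\}$. Pinsker's inequality proves the claim.

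Let $E$ be the event that $n\ge N/\ell$ and $\sum_t(1-q^2(X_t))\le N^{2\eps^2}/|\delta|$, with $q$ taken at $\theta$. By Markov's inequality, $\PP_\theta(E)\to1$. On $E$, \eqref{qb} shows that the number of patients with a dose farther than $\eps|\delta|/2$ from $d$ is $O(N^{2\eps^2}|\delta|^{-3})=o(N/\ell)$.

Under $\theta'$ the optimal interior dose is $d+\eps|\delta|$. On $E$, the sum defining $V(\theta')$ is therefore at least of order $N\delta^2/\ell$. Hence $\PP_{\theta'}(E)\lesssim\ell N^{\eps^2}/(N|\delta|^3)$. The data processing inequality and $\log(N|\delta|^3)\ge3\eps\ell$ give
\begin{equation}\label{kl}
\mathrm{KL}(\PP_\theta,\PP_{\theta'})\ge\PP_\theta(E)\log\frac1{\PP_{\theta'}(E)}-\log2\ge(1-\eps)\log(N|\delta|^3).
\end{equation}

The left side equals $\E_\theta\sum_tk(X_t)$, where $k(x)$ is the divergence for one patient under treatment $x$. Clearly $k(C)=0$. In a sufficiently small fixed neighbourhood of $R$, the definition of $\nu$ gives
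\[
k(x)\le(1+O(\eps))\frac{\delta^2}{2\nu^2}.
\]
In this neighbourhood $q$ is positive and increasing, so $1-q^2(x)\ge(1-o(1))a|\delta|$. At all other doses, $k(x)\lesssim\delta^2(x-d)^2\lesssim\delta^2(1-q^2(x))$. Thus, for all treatments,
\[
k(x)\le(1+O(\eps))\frac{|\delta|}{2a\nu^2}\,(1-q^2(x)).
\]
Summing over the patients and using \eqref{kl} proves the lemma. \hfill$\Box$

{\bf Proof of Theorem \ref{thmB}.}
An antiderivative of $\log(Nt^3)/t$ is $\log^2(Nt^3)/6$. The upper bound follows by integrating \eqref{upper}, with $\Theta$ the support of $\pi$, and letting $\eps_0\to0$.

For the lower bound we may assume $\int D_N\pi\le\ell^5$. Then \eqref{vt} gives $\int U\pi\lesssim\ell^5$. Let $W$ be a compact set on which $\pi(\vartheta,0)>0$. Divide the set of $\theta$ with $\vartheta\in W$ that satisfy \eqref{range} into shells on which $|\delta|$ varies by a factor between $2$ and $4$.

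The maps $\theta\mapsto\theta'$ and $\theta\mapsto\theta''$ change volumes by bounded factors, and $\pi$ is bounded below on the shells and their images. By Markov's inequality, the hypothesis of Lemma \ref{lemL} fails only on a fraction $O(\ell^5N^{-\eps^2})$ of each shell. The integral of $\log(N|\delta|^3)/|\delta|$ over \eqref{range} is $(1-6\eps)\ell^2/6$. Hence
\begin{equation}\label{Vlow}
\int V\pi\ge(1-O(\eps))\,\frac{\ell^2}3\int_Wa\nu^2\big|_{\delta=0}\,\pi(\vartheta,0)\,d\vartheta .
\end{equation}
Since $\int\Gamma^2\pi=O(1)$, the assertion follows from \eqref{vt} by letting $\eps\to0$ and enlarging $W$. \hfill$\Box$

{\bf Proof of Theorem \ref{thmU}.}
The right side of \eqref{upper} is $O(\ell N^{1/3})$, which gives the upper bound. Suppose that a procedure in the restricted class has $\sup_\Theta D_N\le N^{1/3-\eps}$. Take $\theta$ near an interior point on the threshold, with $\delta=-N^{-1/3+\eps}$. By Lemma \ref{lemI}(b), the hypothesis of Lemma \ref{lemL} holds. Then $D_N(\theta)\ge V(\theta)-O(1)\gtrsim\ell N^{1/3-\eps}$, a contradiction for large $N$. \hfill$\Box$

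{\bf Proof of Theorem \ref{thmM}.}
Put $\kappa=\max_\T a\nu^2/|\gamma|$.

\emph{Lower bound.}
Take a point of $\T$ in the interior of $\Theta$. Let $\pi_0(\vartheta)$ be a density with smooth square root, concentrated near this point, and let $\langle\cdot\rangle$ denote the average under $\pi_0$ at $\delta=0$. For a small fixed $r$ consider the prior
\[
\pi_N(\vartheta,\delta)\propto\pi_0(\vartheta)\,(r-|\delta|)_+^2\,e^{-t|\delta|},\qquad
t=\frac{\ell^2\langle a\nu^2\rangle}{12\langle\gamma^2\rangle}.
\]
It is supported in $\Theta$, and $\int\Gamma^2\pi_N=(1+o(1))t^2\langle\gamma^2\rangle=O(\ell^4)$. For $|\delta|\le N^{-\eps}$ it equals $(1+o(1))\pi_0(\vartheta)t/2$. These facts are all that the proof of \eqref{Vlow} needs, so that bound holds for $\pi_N$ unless $\int D_N\pi_N>\ell^5$. In either case, \eqref{vt} gives
\[
\sup_\Theta D_N\ge\frac{t\ell^2\langle a\nu^2\rangle}6-t^2\langle\gamma^2\rangle-o(\ell^4)
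=\frac{\ell^4\langle a\nu^2\rangle^2}{144\langle\gamma^2\rangle}-o(\ell^4).
\]
Shrinking the support of $\pi_0$ and varying the point yields the constant $\kappa^2/144$.

\emph{Upper bound.}
Fix $\eps_1>0$, and use the procedure of Theorem \ref{thmD} with $\eps_0$ much smaller than $\eps_1$. Define $B$ on $[L-R,R-L]$ by
\[
-\frac{dB}{dt}=\frac{(\kappa+\eps_1)\log_+(Nt_-^3)+\ell^{9/10}}{\bar t},
\]
with the additive constant chosen so that its range is symmetric about zero. Writing $B',B''$ for its derivatives, we have
\begin{equation}\label{Bb}
\sup|B|\le(\kappa+\eps_1+o(1))\frac{\ell^2}{12},\qquad
|B'(t)|\lesssim\frac\ell{\bar t},\qquad
|B''(t)|\lesssim\frac\ell{\bar t^{\,2}}\ \text{ a.e.}
\end{equation}
Since $\gamma\ne0$ on $\T$, there is a smooth function $\chi$ with compact support in $\Omega$ such that $|\chi|\le\rho$ everywhere and $\chi\gamma\ge(1-\eps_0)\rho|\gamma|$ near $\T$. Put $b=\chi B(\delta)$.

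Let $\bar r$ be the mean response in Step 3 and $\check\theta=\theta(\bar y_{j+1},\bar z_{j+1},\bar r,x_{j+1})$. We use the estimator
\begin{equation}\label{corr}
\hat d+b(\check\theta)/N,
\end{equation}
with no correction if $\check\theta$ is undefined. Projecting it onto $\D$ can only reduce the risk. Let $D_N$ and $Z$ refer to $\hat d$, and put $Q=b(\check\theta)-b(\theta)$. Since $\E Z=O(N^{-2})$ and $\check\theta-\theta=o(1)$ on $G$, the deficiency of \eqref{corr} is at most
\begin{equation}\label{new}
D_N+\frac2\rho\E[SQ]+\frac2\rho\E[(Z-S)Q]+(1+o(1))\sup B^2+o(1).
\end{equation}

The responses of Step 3 do not influence the design, so we may regard them as drawn immediately after Step 1. The scores of the blocks after $j+1$ are then orthogonal to $Q$. Condition on the data up to the end of Step 1. By \eqref{tails} we may assume that they satisfy the inequalities defining $G$. Their score is $O(\Lambda\sqrt m)$, where $\Lambda$ now refers to these data only. The three means in $\check\theta$ are conditionally independent and have sample sizes of order $m$.

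If $\bar\delta\sqrt m<\ell^{1/5}$, then $m<N^{2/3}$. So Step 1 ended by (a) with $|\delta|\sqrt m<\ell^{1/5}$, which forces $\Lambda\gtrsim\ell^{1/4}$. This has probability $O(\ell e^{-c_0\sqrt\ell})$. Since $|Q|\lesssim\ell^2$ and $\sqrt m<\ell^{1/5}/\bar\delta$, this event contributes $o(1/\bar\delta)$ to $\E[SQ]$ and $o(1)$ to $\E Q^2$.

If $\bar\delta\sqrt m\ge\ell^{1/5}$, expand $Q$ to first order in the errors of the three means. These errors are at most $c_0\bar\delta$, except with conditional probability $O(e^{-c_0\bar\delta^2m})$. By \eqref{Bb}, the remainder therefore has conditional $L^2$ norm
\[
O\big((\ell/\bar\delta^2+\ell^2)/m\big).
\]
The linear term has conditional mean zero. Its conditional covariance with the score of the three samples is exactly $\partial_hb$, because $\partial_h\eta(x)=q(x)\sigma(x)$. Moreover $\partial_hb=\chi\gamma B'(\delta)+O(\ell^2)$.

Combining the two cases gives
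\[
\E[SQ]=\chi\gamma B'(\delta)+O\big((\ell^{4/5}/\bar\delta+\ell^2)\log\ell\big),\qquad \E Q^2\lesssim\ell^{5/2}.
\]
By Lemma \ref{lemI}(b), $\E(Z-S)^2\le D_N+O(1)$. The third term in \eqref{new} is thus at most $\eps_0D_N+O(\ell^{5/2})$, and \eqref{new} is at most
\begin{equation}\label{last}
(1+\eps_0)D_N+\frac{2\chi\gamma}\rho B'(\delta)+o\Big(\frac{\ell^{9/10}}{\bar\delta}\Big)+(1+o(1))\sup B^2+O(\ell^3).
\end{equation}
Choose a fixed neighbourhood of $\T$ on which $\chi\gamma\ge(1-\eps_0)\rho|\gamma|$, $|\gamma|$ is bounded below and $a\nu^2/|\gamma|\le\kappa+\eps_1/2$. There, \eqref{upper} and the definition of $B$ show that the first three terms of \eqref{last} add up to at most $2\ell^{7/4}$, provided that $\eps_0$ is small enough. On the rest of $\Theta$, $|\delta|$ is bounded below and these terms are $O(\ell^{7/4})$.

By \eqref{Bb}, the maximal deficiency of \eqref{corr} is at most $(\kappa+\eps_1+o(1))^2\ell^4/144$. Letting $\eps_1\to0$ completes the proof. \hfill$\Box$

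\end{document}
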